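\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\AH}{\mathcal{A}_{H^1}}
\newcommand{\AL}{\mathcal{A}_{\rm Lip}}

\begin{document}
\title{A Short Existence Proof for Topology Optimization\\ of Supercapacitor Electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supercapacitor electrodes can be designed by minimizing a phase field energy subject to a steady-state Poisson--Nernst--Planck system. We give a short, self-contained proof of the existence theorem of Li, Ji, Zhou and Zhu for this problem. The state system is reduced to a fixed-point equation for the net charge density. One continuity property and one bound then yield both the states and the minimizer. No smallness of the voltage, uniqueness of states, or $H^2$-regularity is needed. The minimizer is found among $H^1$ phase fields, and in every weakly closed subclass. The original statement also asserts that the minimizer is Lipschitz, and we show by an example that this part is false in general.
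\end{abstract}

\noindent\textbf{Keywords:} Supercapacitor, Topology optimization, Phase field model, Poisson--Nernst--Planck system, Existence of minimizers

\section{Introduction}

A supercapacitor holds its charge in thin layers along the surface of an electrode, so its capacity depends strongly on the geometry of that surface. Li, Ji, Zhou and Zhu \cite{LJZZ} recently formulated the search for the best geometry as an optimal control problem. The control is a phase field, the state solves a modified steady-state Poisson--Nernst--Planck (PNP) system, and the cost combines the stored charge with a Ginzburg--Landau energy. Their main theorem \cite[Theorem 2.4]{LJZZ} asserts that a minimizer exists.

Steady PNP systems have long been studied in semiconductor theory. The usual existence proof combines Slotboom variables, a decoupling in the manner of Gummel \cite{Gummel}, maximum principles and a fixed-point theorem; see \cite{Mock,Markowich} and, for a recent extension, \cite{Abdel}. Optimal doping profiles were obtained by Hinze and Pinnau \cite{HP}. Pinnau, Rau, Schneider and Tse \cite{PRST} treated a quantum model by eliminating unknowns through linear solution operators and minimizing over control--state pairs, which avoids uniqueness. For phase field design with $H^1$ controls and pointwise bounds, see Garcke, Hecht, Hinze and Kahle \cite{GHHK}. We borrow all of these ideas.

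The proof in \cite{LJZZ}, the only one known to us, first imports existence, uniqueness, boundedness and $H^2$-regularity of the state from \cite{Markowich}. It then bounds the three state variables in $H^1$ and passes to the limit term by term in the weak equations.

In this work, the net charge density $q$ is the only unknown of the state system. Solving linear equations alone, we define a map $T$ such that the states of a design $\phi$ correspond to the solutions of $q=T(\phi,q)$. The map turns weak convergence into strong convergence. This single fact gives the continuity and compactness needed to find a state, and it also shows that limits of states are states. Likewise, a single bound serves both the fixed-point theorem and the minimizing sequence. No nonlinear Poisson equation is solved, no coefficient is truncated, and no uniform $H^1$ estimate of the states is required. The outside tools are the Lax--Milgram lemma, the Sobolev and Rellich embeddings, and Schaefer's theorem.

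One correction to the statement is unavoidable. In \cite{LJZZ} the designs lie in $W^{1,\infty}$ with no bound on the norm, and Step 1 of the proof treats this class as closed along sequences that are bounded only in $H^1$. It is not closed, and we show that the infimum over it need not be attained. We therefore prove existence in every weakly closed class of designs, including the closure of the class of \cite{LJZZ}. All other hypotheses are kept or weakened.

Section 2 describes the model and contains the entire existence proof. Section 3, on which that proof does not depend, gives the counterexample. Section 4 concludes.

\section{Model setting}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, have boundary divided into a reservoir part $\Gamma_{\rm in}$, an electrode contact $\Gamma_2$ and an insulated part $\Gamma_1$. Write
\[
\Gamma_D:=\Gamma_{\rm in}\cup\Gamma_2,\qquad X:=\{v\in H^1(\Omega): v=0\text{ on }\Gamma_D\},
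\]
and let $\|\cdot\|_r$ be the norm of $L^r(\Omega)$. The state consists of the concentrations $\bm c=(c_1,c_2)$ of two ionic species, with valences $z_1=1$ and $z_2=-1$, and the electric potential $\psi$. Their values on $\Gamma_D$ are $c_1^\infty$, $c_2^\infty$ and $g$.

\subsection{Phase field model}

As in \cite[Section 2.1]{LJZZ}, a phase field $\phi$ equals $1$ in the electrolyte, equals $0$ in the electrode, and takes intermediate values in between. Let $P(t):=\min\{\max\{t,0\},1\}$. The diffusivity, the permittivity and the electrolyte volume are
\[
D(\phi)=D_m+P(\phi^p)(D_0-D_m),\quad
\epsilon(\phi)=\epsilon_m+P(\phi^p)(\epsilon_0-\epsilon_m),\quad
V(\phi)=\int_\Omega P(\phi)\dx,
\]
where $0<D_m\le D_0$, $0<\epsilon_0\le\epsilon_m$ and $p\in\mathbb Z^+$. For a target volume $V_0$, set
\begin{align*}
\AH&:=\{\phi\in H^1(\Omega):\ 0\le\phi\le1,\ \phi|_{\Gamma_{\rm in}}=1,\ \phi|_{\Gamma_2}=0,\ V(\phi)=V_0\},\\
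\AL&:=\AH\cap W^{1,\infty}(\Omega).
\end{align*}
The class of \cite{LJZZ} is $\AL$. There the range $0\le\phi\le1$ belongs to the definition of a phase field and is used in the proof, although it is not repeated in the formula for the class.

Fix $\alpha_0>0$. A \emph{state} of $\phi$ is a triple $c_i\in c_i^\infty+X$ $(i=1,2)$, $\psi\in g+X$ such that, for all $v\in X$,
\begin{equation}\label{PNP}
\left\{
\begin{aligned}
&\int_\Omega D(\phi)(\nabla c_i+z_ic_i\nabla\psi-\alpha_0c_i\nabla\phi)\cdot\nabla v\dx=0,\qquad i=1,2,\\
&\int_\Omega\epsilon(\phi)\nabla\psi\cdot\nabla v\dx=\int_\Omega(c_1-c_2)v\dx.
\end{aligned}\right.
\end{equation}
The fluxes in the first line are understood to lie in $L^2$, so that the integrals are defined for every $v\in X$. With $\kappa>0$ and $\omega(t)=\frac14t^2(t-1)^2$, the total energy is
\[
\mathcal W(\phi,\bm c):=\mathcal E(\phi)+\int_\Omega j(x,\bm c)\dx,\qquad
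\mathcal E(\phi):=\int_\Omega\Big[\frac\kappa2|\nabla\phi|^2+\frac1\kappa\omega(\phi)\Big]\dx.
\]
The choice $j=c_2-c_1$ corresponds to maximizing the net charge. For a class $\mathcal A$ of designs, the problem reads
\begin{equation}\label{Opt}
\min\big\{\mathcal W(\phi,\bm c):\ \phi\in\mathcal A,\ (\bm c,\psi)\text{ is a state of }\phi\big\}.
\end{equation}

\subsection{Existence results}

\begin{Assumption}\label{Ass}\leavevmode

\textbf{(A1)}: $\Omega$ is a bounded connected Lipschitz domain, and $\Gamma_D$ has positive surface measure.

\textbf{(A2)}: $g,c_1^\infty,c_2^\infty\in H^1(\Omega)\cap L^\infty(\Omega)$, and $c_1^\infty,c_2^\infty\ge0$ on $\Gamma_D$.

\textbf{(A3)}: $j$ is a Carath\'eodory function, and $|j(x,\bm y)|\le a(x)+b(x)|\bm y|^2$ with $a\in L^1(\Omega)$ and $b\in L^\infty(\Omega)$.
\end{Assumption}

These conditions follow from \cite[Assumptions 2.1 and 2.3]{LJZZ}, since $H^2(\Omega)\subset L^\infty(\Omega)$. By (A1), $X$ may be normed by $\|\nabla v\|_2$, and it embeds continuously in $L^6$ and compactly in $L^2$. Below, $C$ depends only on $\Omega$ and $\Gamma_D$.

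Given a measurable coefficient $0<\lambda\le\sigma\le\Lambda$, a source $f\in L^2$ and a datum $h\in H^1$, the Lax--Milgram lemma provides a unique $u=:S(\sigma,f,h)$ with
\[
u\in h+X,\qquad\int_\Omega\sigma\nabla u\cdot\nabla v\dx=\int_\Omega fv\dx\quad\forall v\in X.
\]
We need two classical properties of $S$. The first is Stampacchia's bound \cite{Stampacchia}, which we prove by the level-set argument of \cite[Chapter 2]{LU}.

\begin{Lemma}\label{Lin}
Let $u=S(\sigma,f,h)$.
\begin{enumerate}
\item[(i)] If $h\le k_0$ on $\Gamma_D$, then $u\le k_0+C\lambda^{-1}\|f^+\|_{L^2(\{u>k_0\})}$. The same applies to $(-u,-f,-h)$.
\item[(ii)] If $\lambda\le\sigma_n\le\Lambda$, $\sigma_n\to\sigma$ in measure and $f_n\rightharpoonup f$ in $L^2$, then $u_n:=S(\sigma_n,f_n,h)\to u$ in $H^1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Put $F:=\lambda^{-1}\|f^+\|_{L^2(\{u>k_0\})}$. For $k\ge k_0$, let $v:=(u-k)^+\in X$ and $m(k):=|\{u>k\}|$. Testing with $v$ gives $\|v\|_6^2\le CF\|v\|_2\le CFm(k)^{1/3}\|v\|_6$. Hence
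\[
y(k):=\int_\Omega(u-k)^+\dx\le m(k)^{5/6}\|v\|_6\le CF\,m(k)^{7/6}.
\]
This settles the case $F=0$. Otherwise, $y$ is Lipschitz with $y'=-m$ a.e., so $(y^{1/7})'\le-\frac17(CF)^{-6/7}$ as long as $y>0$. Since $y(k_0)^{1/7}\le(CF)^{1/7}|\Omega|^{1/6}$, the function $y$ vanishes at $k_0+7CF|\Omega|^{1/6}$.

(ii) Subtracting the two equations and testing with $u_n-u$ gives
\[
\lambda\|\nabla(u_n-u)\|_2\le\|f_n-f\|_{X'}+\|(\sigma_n-\sigma)\nabla u\|_2.
\]
The first term tends to zero because $L^2$ embeds compactly in $X'$, and the second by dominated convergence.
\end{proof}

We now define the fixed-point map. Choose any $\phi_0\in\AH$ and put $\rho_i^\infty:=c_i^\infty e^{z_ig-\alpha_0\phi_0}$, $R:=\max_i\|\rho_i^\infty\|_\infty$ and $G:=\|g\|_\infty$. For $\phi\in\AH$ and $q\in L^2$, define successively
\begin{equation}\label{Map}
\begin{gathered}
\psi:=S(\epsilon(\phi),q,g),\qquad E_i:=e^{\alpha_0\phi-z_i\psi},\qquad \rho_i:=S(D(\phi)E_i,0,\rho_i^\infty),\\
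c_i:=E_i\rho_i,\qquad T(\phi,q):=c_1-c_2.
\end{gathered}
\end{equation}
The $\rho_i$ are the modified Slotboom variables of \cite{LJZZ}. Lemma \ref{Lin}(i) gives
\begin{equation}\label{Bounds}
\|\psi\|_\infty\le G+C\epsilon_0^{-1}\|q\|_2,\qquad 0\le\rho_i\le R.
\end{equation}
The first bound shows that $E_i$ and $1/E_i$ lie in $H^1\cap L^\infty$, so that $\rho_i$ is well defined.

\begin{Lemma}\label{Key}
Let Assumption \ref{Ass} hold, and let $\phi,\phi_n\in\AH$.
\begin{enumerate}
\item[(a)] The states of $\phi$ are exactly the triples $(c_1,c_2,\psi)$ that \eqref{Map} assigns to the solutions of $q=T(\phi,q)$.
\item[(b)] If $\phi_n\to\phi$ and $q_n\rightharpoonup q$ in $L^2$, then the corresponding concentrations satisfy $c_{i,n}\to c_i$ in $L^2$. In particular, $T(\phi_n,q_n)\to T(\phi,q)$ in $L^2$.
\item[(c)] There is a constant $M$, independent of $\phi$, such that $q=tT(\phi,q)$ with $0\le t\le1$ implies $0\le c_i\le M$ and $|q|\le M$.
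\end{enumerate}
\end{Lemma}

\begin{proof}
(a) For $w\in H^1$, the product rule in $W^{1,1}$ gives
\begin{equation}\label{Slot}
E_i\nabla(w/E_i)=\nabla w+z_iw\nabla\psi-\alpha_0w\nabla\phi.
\end{equation}
Moreover, $E_i\rho_i^\infty=c_i^\infty$ on $\Gamma_D$, because $\phi=\phi_0$ and $\psi=g$ there. If $q$ is a fixed point, then $c_i=E_i\rho_i$ is a product of bounded $H^1$ functions, so it lies in $c_i^\infty+X$. By \eqref{Slot}, its flux is $D(\phi)E_i\nabla\rho_i$, and \eqref{PNP} follows. Conversely, given a state, put $q:=c_1-c_2$. Then $\psi=S(\epsilon(\phi),q,g)$. By \eqref{Slot}, $c_i/E_i$ lies in $\rho_i^\infty+X$ and solves the problem that defines $\rho_i$. Thus $c_i=E_i\rho_i$ and $q=T(\phi,q)$.

(b) By Lemma \ref{Lin}(ii), $\psi_n\to\psi$ in $H^1$, and by \eqref{Bounds} the $\psi_n$ are uniformly bounded. Hence $E_{i,n}\to E_i$ and $D(\phi_n)E_{i,n}\to D(\phi)E_i$ in measure, all staying between fixed positive constants. Lemma \ref{Lin}(ii) now gives $\rho_{i,n}\to\rho_i$ in $H^1$, and therefore $E_{i,n}\rho_{i,n}\to E_i\rho_i$ in $L^2$.

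(c) With $K:=Re^{\alpha_0}$, we have $0\le c_i\le Ke^{-z_i\psi}$ by \eqref{Bounds}. Consequently
\[
q\le c_1\le K\ \text{ on }\{\psi>G\},\qquad -q\le c_2\le K\ \text{ on }\{\psi<-G\}.
\]
Lemma \ref{Lin}(i) yields $\|\psi\|_\infty\le N:=G+C\epsilon_0^{-1}K|\Omega|^{1/2}$. Take $M:=Ke^N$.
\end{proof}

Recall Schaefer's theorem \cite[Theorem 11.3]{GT}: a continuous compact map $T$ of a Banach space into itself has a fixed point if the solutions of $q=tT(q)$, $0\le t\le1$, form a bounded set.

\begin{Theorem}\label{Main}
Let Assumption \ref{Ass} hold, and let $\mathcal A\subset\AH$ be nonempty and weakly closed in $H^1(\Omega)$. Then every $\phi\in\mathcal A$ has a state, and \eqref{Opt} has a minimizer
\[
(\phi^*,c_1^*,c_2^*,\psi^*)\in\mathcal A\times(c_1^\infty+X)\times(c_2^\infty+X)\times(g+X).
\]
\end{Theorem}

\begin{proof}
\emph{Step 1 (Find states)}: By Lemma \ref{Key}(b), $T(\phi,\cdot)$ is continuous and compact on $L^2$. By (c) and Schaefer's theorem it has a fixed point, which by (a) gives a state.

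\emph{Step 2 (Take a limit)}: By (c) and (A3), $|j(x,\bm c)|\le a+2M^2b$ for all states. So the infimum in \eqref{Opt} is finite, and a minimizing sequence $(\phi_n,\bm c_n,\psi_n)$ has $\phi_n$ bounded in $H^1$. Its charges $q_n=T(\phi_n,q_n)$ are bounded by $M$. Along a subsequence, $\phi_n\to\phi^*\in\mathcal A$ weakly in $H^1$ and strongly in $L^2$, and $q_n\rightharpoonup q^*$ in $L^2$. By (b), $q^*=T(\phi^*,q^*)$, and the resulting state $(\bm c^*,\psi^*)$ satisfies $\bm c_n\to\bm c^*$ in $L^2$.

\emph{Step 3 (Compare energies)}: Along a further subsequence, $\phi_n$ and $\bm c_n$ converge a.e. The integrals of $\omega(\phi_n)$ and $j(x,\bm c_n)$ converge by dominated convergence, and $\|\nabla\phi\|_2^2$ is weakly lower semicontinuous. Hence $\mathcal W(\phi^*,\bm c^*)\le\lim_n\mathcal W(\phi_n,\bm c_n)$.
\end{proof}

\begin{Remark}[Admissible classes]
Suppose $\AL\neq\emptyset$. Closed convex sets are weakly closed, so Theorem \ref{Main} applies to each of the following classes.
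\begin{itemize}
\item The full class $\AH$.
\item The $H^1$-closure of $\AL$. The minimizer has energy at most the infimum over $\AL$, which is the inequality at the end of the proof in \cite{LJZZ}. If the state of $\phi^*$ is unique, then equality holds: apply Steps 2 and 3 to states of designs in $\AL$ that converge strongly to $\phi^*$ in $H^1$.
\item The class $\{\phi\in\AL:\|\nabla\phi\|_\infty\le L\}$, for any $L$ that makes it nonempty. Here the minimizer is Lipschitz. A bound of this kind is imposed for a different design problem in \cite{ZLZ}.
\end{itemize}
\end{Remark}

\begin{Remark}[The physical data]
The model of \cite{LJZZ} has $c_i^\infty=0$ on $\Gamma_2$, whereas hypothesis (H2) of that paper requires a positive lower bound on $\Gamma_D$. Also, its Assumption 2.3 requires the objective to be bounded below on the whole affine space of concentrations, which fails for the net charge. Theorem \ref{Main} needs neither condition, so it covers the intended data and objective.
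\end{Remark}

\section{Nonexistence of Lipschitz minimizers}

In addition to conditions on the data, \cite[Assumption 2.1]{LJZZ} contains a hypothesis (H4) on the domain. It requires $\|w\|_{W^{2,r}}\le C\|\Delta w\|_r$, for $r=2$ and $r=\frac32$, for solutions of the Poisson equation with homogeneous boundary conditions. In three dimensions this allows boundary points at which the minimizer has an unbounded gradient.

Let $\mathcal K:=\{x\in\mathbb R^3:x_3>-\delta|x|\}$, and let $H=|x|^\gamma Y(x/|x|)$, with $\gamma>0$, be the positive harmonic function in $\mathcal K$ that vanishes on $\partial\mathcal K$. Here $\gamma(\gamma+1)$ and $Y$ are the first Dirichlet eigenvalue and eigenfunction of the cap $\mathcal K\cap\mathbb S^2$. The exponent $\gamma$ is continuous and strictly decreasing in $\delta$, and equals $1$ at $\delta=0$. Fix $\delta>0$ so small that $\frac12<\gamma<1$.

Let $\Omega$ be a bounded domain that coincides with $\mathcal K$ near the origin and is smooth elsewhere. We use the following theorem of Kondrat'ev \cite{Kondratiev} (for $r=2$) and Maz'ya and Plamenevski\u{\i} \cite{MP}. If $1<r<\infty$ and $-1-\gamma<2-3/r<\gamma$, then $\Delta$ is an isomorphism from
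\[
\{w:\ |x|^{k-2}\nabla^kw\in L^r(\Omega)\text{ for }k=0,1,2,\ \ w|_{\partial\Omega}=0\}
\]
onto $L^r(\Omega)$. For $r=2$ and $r=\frac32$ the condition holds and this space embeds in $W^{2,r}\cap H^1_0$. Thus (H4) is satisfied with $\Gamma_1=\emptyset$.

Let $\Gamma_{\rm in}$ be the outer boundary, which contains the origin. Let $\Gamma_2$ be either empty or the boundary of a spherical cavity. Take $g=0$, $c_i^\infty=e^{\alpha_0}$ on $\Gamma_{\rm in}$ and $c_i^\infty=1$ on $\Gamma_2$, so that $\rho_i^\infty=1$ on $\partial\Omega$. Then (H1)--(H4) of \cite{LJZZ} hold. If $\Gamma_2=\emptyset$, the convention $c_i^\infty|_{\Gamma_2}=0$ of that paper holds as well.

\begin{Proposition}\label{Counter}
For these data, let $j$ be the net charge integrand $c_2-c_1$, or the integrand $(c_1-c_2)^2$, which satisfies all of \cite[Assumption 2.3]{LJZZ}. There are $\kappa$ and $V_0$ such that $\AL\ne\emptyset$ and \eqref{Opt} has no minimizer in $\AL$. This remains true if the constraint $0\le\phi\le1$ is dropped.
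\end{Proposition}

\begin{proof}
\emph{Step 1 (Identify the states)}: Lemma \ref{Key}(a) holds, with the same proof, for every bounded design. Here $\rho_i=1$, so $c_1-c_2=-2e^{\alpha_0\phi}\sinh\psi$. Testing the Poisson equation with $\psi$ gives $\psi=0$. The unique state therefore has $c_1=c_2=e^{\alpha_0\phi}$, and $\mathcal W=\mathcal E$. Replacing $\phi$ by $P(\phi)$ preserves the volume and the boundary values and does not increase $\mathcal E$. So it suffices to consider $0\le\phi\le1$. Note that $\mathcal E(\phi)=\mathcal E(1-\phi)$.

\emph{Step 2 (Choose the parameters)}: Since $\omega''\ge-\frac14$, Poincar\'e's inequality lets us fix $\kappa$ so large that $\mathcal E$ is convex on $H^1$ functions with given boundary values. The designs $(1-\operatorname{dist}(x,\Gamma_{\rm in})/\eta)^+$, with $\eta>0$ small, show that $\AL\neq\emptyset$ for all small $V_0>0$. Fix one of these functions and call it $1-v$.

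As $V_0\to0$, we have $\inf_{\AL}\mathcal E\to\infty$. Otherwise a sequence with trace $1$ on $\Gamma_{\rm in}$ would converge weakly to $0$ in $H^1$. Fix $V_0<\int_\Omega(1-v)\dx$ so small that $\inf_{\AL}\mathcal E>\mathcal E(v)$.

\emph{Step 3 (Derive a contradiction)}: Suppose that $1-u\in\AL$ is a minimizer. Then $m:=\int_\Omega(u-v)\dx>0$, and by convexity
\[
\mu:=m^{-1}\langle\mathcal E'(u),u-v\rangle\ge m^{-1}\big(\mathcal E(u)-\mathcal E(v)\big)>0.
\]
Since $u$ is continuous and $u(0)=0$, there is a ball $B$ centered at the origin such that $\Omega\cap B=\mathcal K\cap B$ and $u\le\min\{\frac12,\kappa\mu\}$ on this set. For $0\le\theta\in C_c^\infty(\Omega\cap B)$, put
\[
u_t:=u+t\theta-\frac tm\Big(\int_\Omega\theta\dx\Big)(u-v).
\]
For small $t>0$, this is a convex combination of $u$ and $v$, plus $t\theta$. It has values in $[0,1]$ and the same integral and boundary values as $u$, so $1-u_t\in\AL$. Minimality gives $\langle\mathcal E'(u),\theta\rangle\ge\mu\int_\Omega\theta\dx$. As $\omega'(u)\le u/2$, this implies, in the weak sense,
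\[
-\kappa\Delta u\ge\mu-\frac u{2\kappa}\ge\frac\mu2\qquad\text{in }\Omega\cap B.
\]
Take $\chi\in C_c^\infty(B)$ equal to $1$ near the origin. Then $\chi H\in H^1_0(\Omega\cap B)$, and $\Delta(\chi H)$ is bounded. For small $\tau>0$, the function $u-\tau\chi H$ is therefore superharmonic in $\Omega\cap B$ and nonnegative on its boundary. By the weak maximum principle, $u\ge\tau\chi H$. On the axis of the cone near the origin, $u$ is thus bounded below by a positive multiple of $|x|^\gamma$. Since $\gamma<1$ and $u(0)=0$, the function $u$ is not Lipschitz, a contradiction.
\end{proof}

\section{Conclusion}

Once the PNP system is written as $q=T(\phi,q)$, the existence of states and of optimal electrodes both follow from the weak-to-strong continuity of $T$ and a uniform bound on its fixed points. This proves the existence theorem of \cite{LJZZ} in every weakly closed class of phase fields, for arbitrary voltage and nonnegative boundary concentrations. Lipschitz regularity of the minimizer does not follow from the hypotheses of \cite{LJZZ}. We have not studied whether it holds for the net charge objective on smoother domains.

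\end{document}
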